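# A Short Proof of Exact Unlearning for Federated Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Exact unlearning requires that, after a deletion, the model and all saved state be distributed as if training had used only the retained data. Yin et al. recently proved this for two federated zeroth-order procedures, FedZOUL-S and FedZOUL-NS. However, their analysis treats the procedures separately, each time following a coupled pair of executions through the random step at which they part. We give one short proof for both. Its main observation is that a deletion request can be moved one step earlier without changing the law of the outcome, and that a request at time zero is simply retraining. Each move needs only a relabeling symmetry and the classical one-line identity for Gaussian reflection. The algorithms are unchanged and the conclusion is stronger: it covers the simultaneous deletion of any valid set of samples, whereas the original theorems cover one sample at a time.

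**Index Terms**—Federated learning, Exact Unlearning, Zeroth-Order Optimization, Hybrid Argument

## I. Introduction

Federated zeroth-order optimization trains a shared model from loss evaluations alone. With a common pool of random seeds, each update is described by a few scalars [2], so the training history is cheap to store. Yin, Yao, Dressler, Wang, and Tao [1] use this history to process deletions. Their procedures scan the saved steps, reuse as many as they can, and retrain from the point where reuse fails.

The main result of [1] is that both procedures are exact [1, Theorems 2 and 4]. The difficulty is that the restart point is random and depends on the very steps being reused. The original proof therefore builds, for each procedure, a joint execution on the old and new data and tracks it before, at, and after that point. It uses four lemmas, two of which compute mini-batch probabilities for a single deleted sample. This suggests the following question:

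> *Can both procedures be proved exact at once, without counting mini-batches or locating the restart point?*

We do so by varying the arrival time of the request. This paper makes three contributions.

1. We prove exactness by comparing requests that arrive at two consecutive times. The comparison is the same for both procedures.
2. We replace both mini-batch computations, and the accompanying arguments about seeds, by one symmetry.
3. We obtain exactness for requests that delete several samples from several clients. The algorithms of [1] are stated for such requests, but the analysis there handles deletions one by one.

The proof is self-contained and assumes no smoothness or convexity. We also recover the replay-probability bounds and exactness for request streams. The stability, cost, and convergence theorems of [1] are separate results, which we neither use nor reprove.

## II. Related Work

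### A. Exact Unlearning

Ullah et al. [3] introduced unlearning through total variation stability, including the combination of mini-batch replacement, rejection, and reflection. They verify the replacement step by computing subset probabilities. This approach was extended to adaptive queries by Ullah and Arora [4], to federated learning by Tao et al. [5], and to reinforcement learning by Nguyen-Tang and Arora [6]. The algorithms studied here are those of Yin et al. [1], whose proof is the only earlier one we know for them. Like that proof, ours passes through a one-step statement: Lemma 1 below extends [1, Lemma 5] to both procedures and to set-valued requests.

### B. Reflection Coupling and Speculative Sampling

Reflection coupling goes back to work on diffusions [7]. The accept-or-reflect rule for Gaussians appears in Bou-Rabee et al. [8] and Jacob et al. [9]. Our Eq. (3) is the standard verification of that rule, also given in [1, Lemma 4], and is not new.

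Speculative sampling [10], [11] likewise keeps a draft sequence until the first rejection, and its Gaussian versions use the same reflection [12], [13]. Correctness for whole sequences is usually proved by induction, on the draft length [14] or on the output prefix [15]. The former is the closest in spirit to our reduction. Hybrid arguments [16] and uniformity by symmetry are themselves textbook devices. What we add is their use here, with the unlearning procedure at earlier arrival times serving as its own sequence of hybrids.

## III. Preliminaries

### A. Federated Zeroth-Order Optimization

Client $c\in[M]$ holds a finite dataset $\mathcal D_c$, and $\mathcal D=(\mathcal D_c)_{c\in[M]}$. The loss $\ell(w;x)$ is any measurable real function. A pool of $K$ seeds generates directions $z_1,\dots,z_K\in\mathbb R^d$. The pool is independent of the data and never changes, so we condition on it throughout.

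Training has $R$ rounds of $E$ local steps, giving $T=RE$ *positions*. The server keeps an accumulator $a\in\mathbb R^K$, initially zero. At the first position of a round it draws a uniform set of $m$ clients, each of which sets its local accumulator $a_c$ to zero. The model of client $c$ is
$$w_c=w^0-\eta\sum_{k=1}^K(a_k+a_{c,k})z_k .$$
At every position, each participating client independently does the following.

1. It draws a uniform *selection* $\lambda_c=((x_1,S_1),\dots,(x_b,S_b))$. Here the $x_i$ are distinct samples of $\mathcal D_c$, and each $S_i$ is a $q$-element subset of $[K]$. We call $(x_i,S_i)$ the $i$th *slot*.
2. It draws coefficients $y_c\sim\mathcal N(h(w_c,\lambda_c),\sigma^2I_{bq})$, where, for $i\in[b]$ and $k\in S_i$,
$$h_{i,k}(w,\lambda_c)=\frac1{bq}\operatorname{clip}_C\!\left(\frac{\ell(w+\mu z_k;x_i)-\ell(w-\mu z_k;x_i)}{2\mu}\right).\tag{1}$$
3. It adds each coefficient $(y_c)_{i,k}$ to $a_{c,k}$.

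At the last position of a round, the server then adds the average of the local accumulators to $a$. The learner FedZOO-NS has $\sigma>0$ and a clipping level $C$. The learner FedZOO-S is the case $\sigma=0$, $C=\infty$.

The *record* of a position consists of its client set and the pairs $(\lambda_c,y_c)$. A *transcript* is a sequence of records, and it determines every model and everything the learner saves. The *optimization state* consists of the position, the current accumulators, and the client set of the round in progress. The law of the next record depends on the past only through this state.

In [1] a mini-batch is stored in a fixed order, while we list it in random order. This is only notation. Reordering the slots permutes the coordinates of the means and coefficients together, and it commutes with every operation in this section and the next. Sorting our records therefore gives exactly the processes of [1].

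### B. Federated Unlearning

A request deletes a fixed set of samples and leaves datasets $\mathcal D^-=(\mathcal D_c^-)_{c\in[M]}$. It is *valid* if $|\mathcal D_c^-|\ge b$ for all $c$. For $0\le\tau\le T$, let $X_\tau$ be the final transcript obtained by training on $\mathcal D$ for $\tau$ positions, processing the request, and completing training on $\mathcal D^-$.

**Definition 1 (Exact Federated Unlearning).** A procedure is *exact* if, for every dataset, every valid request, and every $\tau$, the transcript $X_\tau$ has the law of a run of the learner on $\mathcal D^-$.

This contains both equalities of [1, Theorems 2 and 4], where $\tau$ is written $T_{ul}$. The first $\tau$ records give the joint law of the model and saved state once the request has been processed. All $T$ records give that law at the end of training.

## IV. The Unlearning Procedures

Algorithms 2 and 4 of [1] have a common form.

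> **Scan.** For $j=1,\dots,\tau$, *repair* record $j$, using the saved optimization state before position $j$ and fresh randomness. If the repair calls **stop**, discard all later records and end the scan.
>
> **Resume.** Compute the optimization state from the repaired records, including the aggregation if the last one ends a round. Train from that state on $\mathcal D^-$, with fresh randomness, up to position $T$.

They differ only in the repair, which never changes the client set.

**FedZOUL-S.** If the record contains no deleted sample, keep it. Otherwise, redo the local step of all $m$ clients on $\mathcal D^-$ and call stop.

**FedZOUL-NS.** Each participating client acts independently. It overwrites the deleted samples in $\lambda_c$ one at a time, each by a uniform retained sample that is not already in the selection. The seed sets stay in their slots. Call the result $\lambda_c'$, and put $h=h(w_c,\lambda_c)$ and $h'=h(w_c,\lambda_c')$. Let $p$ and $p'$ be the densities of $\mathcal N(h,\sigma^2I)$ and $\mathcal N(h',\sigma^2I)$. The new coefficients are
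$$y_c'=\begin{cases}y_c,&\text{with probability }\min\{1,\,p'(y_c)/p(y_c)\},\\ \mathsf{Ref}(y_c),&\text{otherwise,}\end{cases}\tag{2}$$
where $\mathsf{Ref}$ is the reflection in the perpendicular bisector of $h$ and $h'$ (the identity if $h=h'$). The repair calls stop if any client takes the second branch.

The accumulators are computed from seeds and coefficients, without reference to the samples $x_i$. Both rules therefore have the following property:

> $(\ast)$ A repair that does not call stop leaves the optimization state after its position unchanged.

## V. Theoretical Analysis

This section describes the idea and compares it with the original argument. Formal statements and full proofs are in the Appendix.

### A. Moving the Request Earlier

Compare a request at time $\tau$ with the same request at time $\tau-1$. If the scan stops before reaching record $\tau$, that record is discarded unread, and the two procedures do the same thing. Otherwise, they differ in one operation. The first draws record $\tau$ on $\mathcal D$ and repairs it, while the second draws it directly on $\mathcal D^-$.

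Whether this last repair calls stop is irrelevant, because there is no later record to discard. Only the law of one repaired record matters, and Lemma 1 shows that it is correct. The request can thus be moved back, one position at a time, to the start of training. This gives Theorem 1.

### B. Comparison with the Original Proof

| Task | Proof in [1] | This proof |
|---|---|---|
| Mini-batches and seeds, S | Binomial computation (Lemma 1), then a seed argument | Relabeling symmetry |
| Mini-batches and seeds, NS | Second binomial computation and seed argument (Lemma 2) | The same symmetry |
| Noisy coefficients | Reflection identity (Lemma 4), assembled in Lemma 5 | The same identity, Eq. (3) |
| Whole trajectory, S | Coupled executions, split at the first use of the deleted sample | $X_\tau\overset d=X_{\tau-1}$ |
| Whole trajectory, NS | Coupled executions, split at the first rejection | The same comparison |

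The one computation that remains is part of the theorem itself. Take one client with two samples, $T=b=1$, and $q=K$, and delete one sample. The output of FedZOUL-NS is then an equal mixture of $p'$ and the law produced by (2), so exactness is equivalent to Eq. (3).

## VI. Conclusion

FedZOUL-S and FedZOUL-NS are exact because the law of their outcome does not depend on when the request arrives. This view gives a single short proof for both procedures, and it covers set-valued requests with no further work.

## Appendix: Complete Theoretical Analysis

Fix a valid request and either of the two learning–unlearning pairs.

### A. Exact Unlearning

**Lemma 1 (Repairing one record).** Fix an optimization state $s$. A record drawn from $s$ on $\mathcal D$ and then repaired has the law of a record drawn from $s$ on $\mathcal D^-$.

*Proof of Lemma 1.* The client set has the same law on both datasets and is not altered, so condition on it. Let $\lambda$ and $\lambda'$ collect the selections of all participating clients before and after the repair.

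*Selections.* A relabeling $\pi$ permutes the retained samples of each client, fixes the deleted samples, and permutes $[K]$ separately in each slot. It preserves the uniform law of $\lambda$. The rule producing $\lambda'$ treats all retained samples alike and all seeds alike, so its output on $\pi\lambda$ is distributed as $\pi$ applied to its output on $\lambda$. Hence $\pi\lambda'\overset d=\lambda'$. Any tuple of selections from $\mathcal D^-$ can be relabeled into any other, so $\lambda'$ is uniform on these tuples.

*Coefficients.* Condition on $(\lambda,\lambda')$. In FedZOUL-S, $y_c'=h(w_c,\lambda_c')$ whether the record was kept or redone. In FedZOUL-NS, the replacements do not depend on the noise, so the clients remain independent and each $y_c$ has its density $p$. Rule (2) keeps the mass $\min\{p,p'\}$ and reflects the remainder $(p-p')_+$. The reflection is a volume-preserving involution that exchanges $p$ and $p'$. Thus $y_c'$ has density
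$$\min\{p,p'\}+(p-p')_+\circ\mathsf{Ref}=\min\{p,p'\}+(p'-p)_+=p'.\tag{3}$$
In both cases the coefficients have the law that the learner prescribes for $\lambda'$, whatever $\lambda$ was. $\square$

**Theorem 1 (Exact unlearning of FedZOUL-S and FedZOUL-NS).** FedZOUL-S is exact for FedZOO-S, and FedZOUL-NS is exact for FedZOO-NS for every $\sigma>0$. In particular, for any valid set of deleted samples and any arrival time $0\le\tau\le T$, the model and all saved state have the same joint law as in training on $\mathcal D^-$, both at position $\tau$ and at position $T$.

*Proof of Theorem 1.* The transcript $X_0$ is a run on $\mathcal D^-$, so it suffices to show that $X_\tau\overset d=X_{\tau-1}$ for $1\le\tau\le T$.

Generate both from the same first $\tau-1$ training records and the same scan of those records, and condition on all of this. That part of the scan never reads record $\tau$, so the randomness used to draw and repair record $\tau$ is still fresh.

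If the scan has called stop, both procedures resume from the same repaired records, and their outcomes have the same law.

Otherwise, both hold the same $\tau-1$ repaired records. By $(\ast)$, these lead to the state $s$ that the original run had after position $\tau-1$. Record $\tau$ of $X_{\tau-1}$ is drawn from $s$ on $\mathcal D^-$. Record $\tau$ of $X_\tau$ is drawn from $s$ on $\mathcal D$ and repaired. By Lemma 1, the two records have the same law. From position $\tau+1$ on, both procedures train on $\mathcal D^-$ with fresh randomness, whether or not the last repair called stop. Their outcomes again have the same law. $\square$

### B. Replay and Request Streams

The statement of [1, Theorem 2] also bounds the probability of replay, that is, of a call to stop. We include the union bound of [1], together with its refinement for FedZOUL-NS.

**Proposition 1 (Probability of replay).** Suppose one sample is deleted at time $\tau$ from a client holding $n$ samples. Then
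$$\mathbb P(\text{stop})\le\min\Big\{1,\ \frac{\tau mb}{Mn}\,\vartheta\Big\},$$
where $\vartheta=1$ for FedZOUL-S and $\vartheta=2\Phi\big(C/(b\sqrt q\,\sigma)\big)-1$ for FedZOUL-NS, with $\Phi$ the standard normal distribution function. In particular, this probability is at most $\rho$ whenever $n\ge\underline n$ and $Tmb/(M\underline n)\le\rho$.

*Proof of Proposition 1.* Imagine repairing all $\tau$ saved records, each at its saved state. The scan stops only if one of these repairs calls stop. For that, the record must contain the deleted sample, which has probability $(m/M)(b/n)$.

For FedZOUL-NS, condition further on the state and both selections. The two means differ in at most $q$ coordinates, by at most $2C/(bq)$ in each, so $\delta=\|h-h'\|_2\le2C/(b\sqrt q)$. Integrating $p-p'$ over the half-space where it is positive gives the reflection probability $2\Phi(\delta/(2\sigma))-1\le\vartheta$. For either procedure, summing over the $\tau$ records proves the bound. $\square$

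**Corollary 1 (Sequential deletion requests).** Let valid requests arrive at times $\tau_1\le\dots\le\tau_k$, with the requests and times independent of the algorithms' randomness. After each request, the model and saved state have the law of training on the data then retained.

*Proof of Corollary 1.* Condition on the requests and their times. Just before the first request, the transcript is a run on the current data. If this holds in law just before request $j$, Theorem 1 shows that it holds just after that request and at every position up to the next one. Induction on $j$ completes the proof. $\square$
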